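\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\begin{center}
\Large{Weak efficiency of the principal eigenvector from a single row}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Weights derived from a pairwise comparison matrix should have ratios close to
its entries. Boz\'oki and F\"ul\"op proved that the principal right eigenvector
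is weakly efficient: no competing vector is closer in every off-diagonal
position. Their proof goes through acyclic tournaments and the bound
$\lambda_{\max}\ge n$. We give a direct proof that needs neither. It reads one
row of the eigenvalue equation, the row in which the quotient of the competitor
and the eigenvector is extreme. Reciprocity is not used. Short, self-contained
proofs of their two linear programming tests are also given.

\medskip\noindent
\textit{Keywords}: pairwise comparison matrix, eigenvector method, Pareto
optimality, weak efficiency, linear programming
\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Pairwise comparison matrices}

A decision maker who compares $n\ge3$ items two at a time records in $a_{ij}>0$
the factor by which item $i$ is preferred to item $j$. If $a_{ij}a_{ji}=1$ for
all $i,j$ (reciprocity), then $\bA=[a_{ij}]$ is a \emph{pairwise comparison
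matrix}. In particular $a_{ii}=1$. A \emph{weight vector} is a vector in
$\mathbb{R}^n$ with positive coordinates. Saaty's eigenvector method
\cite{Saaty} takes as weight vector the \emph{principal right eigenvector}, the
positive solution of $\bA\bw=\lambda_{\max}\bw$. By Perron's theorem, $\bA$ has
exactly one positive eigenvector up to scaling. See \cite{BC} for a recent
survey of the method.

\subsection{Efficiency and weak efficiency}

The error of a weight vector $\bx$ in position $(i,j)$ is
\[
f_{ij}(\bx)=\left|\frac{x_i}{x_j}-a_{ij}\right|,\qquad i\ne j .
\]

\begin{definition}[\cite{BCC,BF}]
Let $\bx$ and $\bw$ be weight vectors.
\begin{itemize}
\item $\bx$ \emph{dominates} $\bw$ if $f_{ij}(\bx)\le f_{ij}(\bw)$ for all
$i\ne j$, with at least one strict inequality.
\item $\bx$ \emph{strongly dominates} $\bw$ if $f_{ij}(\bx)<f_{ij}(\bw)$ for
all $i\ne j$.
\item $\bx$ dominates $\bw$ \emph{internally} if it dominates $\bw$ and each
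$x_i/x_j$ lies in the closed interval with endpoints $a_{ij}$ and $w_i/w_j$.
\end{itemize}
We call $\bw$ \emph{efficient} if no weight vector dominates it, and
\emph{weakly efficient} if no weight vector strongly dominates it.
\end{definition}

These notions are unaffected by rescaling $\bx$ or $\bw$.

\subsection{Earlier proofs}

Blanquero, Carrizosa and Conde \cite{BCC} associated with $\bA$ and $\bw$ the
digraph that has an arc $i\to j$ whenever $i\ne j$ and $w_i/w_j\ge a_{ij}$. They
proved that $\bw$ is efficient exactly when this digraph is strongly connected,
and that the principal eigenvector can fail to be efficient.

Boz\'oki and F\"ul\"op \cite[Theorem 3.1]{BF} proved that it is nevertheless
always weakly efficient. Their argument has three steps.
\begin{enumerate}
\item The digraph of a strongly dominated vector is a tournament without a
directed $3$-cycle, as one sees by multiplying three inequalities around such a
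cycle.
\item Such a tournament is acyclic, so it has a source.
\item The row of the source in $\bA\bw=\lambda_{\max}\bw$ gives
$\lambda_{\max}<n$, against the known bound $\lambda_{\max}\ge n$.
\end{enumerate}
The first two steps form one direction of \cite[Lemma 3.1]{BF}, a criterion
stated without proof in \cite{BCC}.

The closest later work concerns the third step. Fernandes
\cite[Theorem 2 and Corollary 3]{Fer} showed that the digraph of the principal
eigenvector has no source. Furtado and Johnson \cite[Theorem 1]{FJc} give a
short proof of this, and point out that it is implicit in \cite{FJp}. Both
proofs compare a row sum with $n$ and use the lower bound on $\lambda_{\max}$.
To obtain weak efficiency from them, one still has to connect strong dominance
with the digraph.

\subsection{Results of the paper}

Section~\ref{sec:2} proves the weak efficiency theorem from the definition. The
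comparison of a row sum with $n$ is kept from \cite{BF}. The first two steps are
replaced by the choice of an index at which $x_i/w_i$ is extreme, where $\bx$ is
the competing vector. Since either extreme may be chosen, no bound on
$\lambda_{\max}$ is needed. Choosing an extreme quotient is a classical device,
familiar from the Collatz--Wielandt bounds and from the uniqueness proof for the
Perron vector \cite[Chapter 8]{HJ}. Only its use for this theorem is offered as
a contribution.

Sections~\ref{sec:3} and~\ref{sec:4} are independent of Section~\ref{sec:2}.
They reprove the two linear programming theorems of \cite{BF} from one lemma.
Section~\ref{sec:5} concludes.

\section{A single row shows that the eigenvector is weakly efficient}
\label{sec:2}

\begin{theorem}[Boz\'oki and F\"ul\"op]\label{thm:main}
For every pairwise comparison matrix $\bA$, the principal right eigenvector
$\bw$ is weakly efficient.
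\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{\max}$. As $a_{ii}=1$, row $i$ of $\bA\bw=\lambda\bw$,
divided by $w_i$, reads
\begin{equation}\label{eq:row}
\sum_{j\ne i}\left(a_{ij}\frac{w_j}{w_i}-1\right)=\lambda-n .
\end{equation}
Let $\bx$ be any weight vector. If $\lambda\ge n$, choose $i$ with $x_i/w_i$
smallest, and then $j\ne i$ whose term in (\ref{eq:row}) is nonnegative. These
two choices give
\begin{equation}\label{eq:chain}
\frac{x_i}{x_j}\le\frac{w_i}{w_j}\le a_{ij}.
\end{equation}
If $\lambda<n$, choose $x_i/w_i$ largest and a negative term, which reverses
both inequalities. In either case $w_i/w_j$ lies between $x_i/x_j$ and $a_{ij}$.
Hence $f_{ij}(\bx)\ge f_{ij}(\bw)$, and $\bx$ does not strongly dominate $\bw$.
\end{proof}

\begin{remark}
The proof uses only that $\bw$ is a positive eigenvector and that the diagonal
entries are $1$. The theorem therefore holds for every positive matrix with unit
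diagonal, reciprocal or not. For reciprocal matrices the case $\lambda<n$ never
occurs, but treating it is quicker than excluding it.
\end{remark}

\begin{example}\label{ex:1}
The matrix of \cite[Example 1.1]{BF}, its principal eigenvector and a dominating
vector are, after rounding,
\[
\bA=\begin{pmatrix}
1&1&4&9\\ 1&1&7&5\\ 1/4&1/7&1&4\\ 1/9&1/5&1/4&1
\end{pmatrix},\qquad
\bw=\begin{pmatrix}0.4045\\0.4362\\0.1103\\0.0490\end{pmatrix},\qquad
\bx=\begin{pmatrix}0.4411\\0.4362\\0.1103\\0.0490\end{pmatrix}.
\]
The quotient $x_i/w_i$ is smallest for $i=2,3,4$. Taking $i=2$ and $j=3$ gives
$x_2/x_3=w_2/w_3\approx3.95<7=a_{23}$, a position that $\bx$ does not improve.
\end{example}

In this example the ratios among three items are left unchanged. With
reciprocity, applying (\ref{eq:chain}) twice shows that this always happens.

\begin{proposition}\label{prop:three}
If $\bx$ dominates the principal right eigenvector $\bw$ of a pairwise
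comparison matrix, then $\min_i x_i/w_i$ is attained by at least three indices.
\end{proposition}

\begin{proof}
Put $r_{ij}=a_{ij}w_j/w_i$, so that $r_{ji}=1/r_{ij}$. Some $r_{ij}$ differs
from $1$, since otherwise all errors of $\bw$ vanish and $\bw$ cannot be
dominated. Summing (\ref{eq:row}) over $i$, as in Saaty's proof of
$\lambda\ge n$, gives
\[
n(\lambda-n)=\sum_{i<j}\bigl(r_{ij}+1/r_{ij}-2\bigr)>0 .
\]
Let $i$ attain the minimum. By (\ref{eq:row}) there is $j\ne i$ with $r_{ij}>1$,
so $x_i/x_j\le w_i/w_j<a_{ij}$. Dominance forces $x_i/x_j=w_i/w_j$, so $j$
attains the minimum too. Starting again from $j$, we get a minimizing index
$k\ne j$ with $r_{jk}>1$. As $r_{ji}<1$, we have $k\ne i$.
\end{proof}

\section{The linear programming test of efficiency}\label{sec:3}

Let $\bA$ be a pairwise comparison matrix and let $\bw$ now be any weight
vector, scaled so that $w_1=1$. Following \cite{BF}, put $v_i=\log w_i$,
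$b_{ij}=\log a_{ij}$, and
\[
I=\{(i,j): a_{ij}<w_i/w_j\},\qquad J=\{(i,j): a_{ij}=w_i/w_j,\ i<j\}.
\]
By reciprocity, for each $i\ne j$ exactly one of $(i,j)$ and $(j,i)$ belongs to
$I\cup J$. Hence
\[
P=\{\by\in\mathbb{R}^n:\ y_1=0,\ \ b_{ij}\le y_i-y_j\le v_i-v_j
\text{ for all }(i,j)\in I\cup J\}
\]
is compact, and it contains $\bv$. For $(i,j)\in I$ define the slack
\[
\sigma_{ij}(\by)=(v_i-v_j)-(y_i-y_j).
\]
If $\by\in P$, every ratio of $\exp(\by)$ lies between the corresponding entry
of $\bA$ and the corresponding ratio of $\bw$. This holds by definition for
pairs in $I\cup J$, and by taking reciprocals for the others. If moreover
$\sigma_{ij}(\by)>0$ for some $(i,j)\in I$, then the errors in positions $(i,j)$
and $(j,i)$ are strictly smaller than those of $\bw$, so $\exp(\by)$ dominates
$\bw$ internally.

The next lemma takes a short step towards a dominating point. That idea is used
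in \cite[Proposition 2.2]{BF}. Taking the step in logarithmic coordinates, and
from an arbitrary point of $P$, removes the need for the equivalence theorems
and the intermediate nonlinear programs of that paper.

\begin{lemma}\label{lem:step}
Let $\by\in P$. If $\exp(\by)$ is not efficient, then there is $\bu\in P$ with
$\sigma_{ij}(\bu)\ge\sigma_{ij}(\by)$ for all $(i,j)\in I$, at least one
inequality being strict. If $\exp(\by)$ is not weakly efficient, all of them can
be made strict.
\end{lemma}

\begin{proof}
Let $\exp(\bz)$ dominate $\exp(\by)$, with $z_1=0$. For $(i,j)\in I\cup J$ put
$d_{ij}=(z_i-z_j)-(y_i-y_j)$. The ratio $e^{y_i-y_j}$ is at least $a_{ij}$, so
raising it would increase the error. Thus $d_{ij}\le0$. If $y_i-y_j=b_{ij}$, in
particular if $(i,j)\in J$, then the error is zero and must stay zero, so
$d_{ij}=0$. Therefore $\bu=\by+\varepsilon(\bz-\by)$ lies in $P$ for small
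$\varepsilon>0$, and
\[
\sigma_{ij}(\bu)=\sigma_{ij}(\by)-\varepsilon d_{ij}\ge\sigma_{ij}(\by)
\qquad\text{for all }(i,j)\in I .
\]
Since $\bz\ne\by$ and $z_1=y_1$, some $d_{ij}$ is nonzero, and its pair lies in
$I$. If the dominance is strong, then every ratio changes and no $d_{ij}$ is
zero.
\end{proof}

The first linear program of \cite{BF} optimizes a sum of slacks, as does
Benson's general efficiency test \cite{Benson}:
\begin{equation}\label{eq:LP}
\begin{aligned}
\min\ &-\sum_{(i,j)\in I}s_{ij}\\
&y_i-y_j\ge b_{ij},\quad y_i-y_j+s_{ij}\le v_i-v_j,\quad s_{ij}\ge0
&&\text{for }(i,j)\in I,\\
&y_i-y_j=b_{ij}&&\text{for }(i,j)\in J,\\
&y_1=0 .
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 4.1]{BF}}]\label{thm:LP}
Program (\ref{eq:LP}) attains its optimum. This optimum is $0$ if $\bw$ is
efficient, and negative otherwise. In the latter case, for every optimal
solution $(\by^*,\mathbf{s}^*)$, the vector $\exp(\by^*)$ is efficient and
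dominates $\bw$ internally.
\end{theorem}

\begin{proof}
The constraints say that $\by\in P$ and $0\le s_{ij}\le\sigma_{ij}(\by)$. So the
program maximizes $\Phi=\sum_{(i,j)\in I}\sigma_{ij}$ over the compact set $P$,
and its optimum is $-\max_P\Phi\le-\Phi(\bv)=0$. By Lemma~\ref{lem:step},
$\exp(\by^*)$ is efficient for every maximizer $\by^*$. If the maximum is $0$,
then $\bv$ is a maximizer, so $\bw$ is efficient. If it is positive, then some
slack of $\by^*$ is positive, so $\exp(\by^*)$ dominates $\bw$ internally.
\end{proof}

\section{The linear programming test of weak efficiency}\label{sec:4}

If $J\ne\emptyset$, then one error of $\bw$ is zero and $\bw$ is weakly
efficient. As in \cite{BF}, assume therefore that $J=\emptyset$, and consider
\begin{equation}\label{eq:WLP}
\begin{aligned}
\min\ &-s\\
&y_i-y_j\ge b_{ij},\quad y_i-y_j+s\le v_i-v_j &&\text{for }(i,j)\in I,\\
&s\ge0,\quad y_1=0 .
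\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 5.1]{BF}}]\label{thm:WLP}
Program (\ref{eq:WLP}) attains its optimum. This optimum is $0$ if $\bw$ is
weakly efficient, and negative otherwise. In the latter case, for every optimal
solution $(\by^*,s^*)$, the vector $\exp(\by^*)$ is weakly efficient and
dominates $\bw$ both strongly and internally.
\end{theorem}

\begin{proof}
This program maximizes $\Psi=\min_{(i,j)\in I}\sigma_{ij}$ over $P$, and its
optimum is $-\max_P\Psi\le-\Psi(\bv)=0$. By Lemma~\ref{lem:step}, $\exp(\by^*)$
is weakly efficient for every maximizer $\by^*$. If the maximum is $0$, then
$\bv$ is a maximizer, so $\bw$ is weakly efficient. If it is positive, then all
slacks of $\by^*$ are positive. Since $J=\emptyset$, the vector $\exp(\by^*)$
then dominates $\bw$ internally and improves every off-diagonal position.
\end{proof}

\section{Conclusions and open questions}\label{sec:5}

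\subsection{Conclusions}

The weak efficiency of the principal eigenvector follows from one row of the
eigenvalue equation, and the competing vector itself indicates which row to
read. The proof uses no digraph, no eigenvalue bound and no reciprocity. The two
linear programming tests maximize the sum and the minimum of the same slacks
over the same polytope, and one lemma justifies both.

\subsection{Open questions}

Proposition~\ref{prop:three} restricts how the principal eigenvector can be
dominated, but does not decide whether it is. The problem raised in \cite{BF},
to characterize the matrices whose principal eigenvector is efficient, is not
settled here. Partial results are given in \cite{Fer,FJp} and surveyed in
\cite{BC}.

\end{document}
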